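# A square-root law for the gain of local transient frequency controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how much gain a safe frequency controller needs if nearby trajectories of a lightly damped power network are to remain nearby under time-varying injections. We consider linearized swing dynamics and static Lipschitz controllers that use only the frequency and power mismatch of their own bus, keep the targeted frequencies in a common safe interval, and are idle near one synchronous operating point. Let $\Omega$ be the highest natural frequency and $\zeta$ the damping-to-inertia ratio. If all buses are targeted and $\zeta$ is uniform, every such controller with gain below $(1-o(1))\sqrt{\Omega^3/(\pi\zeta)}$, as $\zeta/\Omega\to0$, has an unstable response to some periodic injection. No sufficiently weak additional layer that depends continuously on the state removes the instability. Conversely, the top layer of Zhang and Cortés, acting alone, is incrementally stable once its slopes reach $\zeta+\sqrt{\Omega^3/\zeta}$. The order $\zeta^{-1/2}$ is optimal on every fixed network, for every nonempty set of targeted buses and comparable damping ratios.

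## I. Introduction

Transient frequency control keeps selected bus frequencies within protection limits while supply and demand fluctuate. The double-layered controller of Zhang and Cortés [1] does so for time-varying injections, and it restores the equilibrium once the injections become constant and balanced. Its guarantee of robustness to state errors is Lipschitz continuity of the feedback. That property bounds the immediate effect of an error, but it allows the effect to grow for as long as the disturbance lasts. We ask whether the guarantee can be improved to a closed-loop bound that does not depend on the disturbance or its duration. For local controllers, we find that this requires a *large* Lipschitz constant, and we determine its order.

*Literature review:* The top layer of [1] is a control barrier function filter [4] developed in [2]. Related designs appear in [3], [5]. The work [2] studies safety under measurement errors and notes that steep barriers make the control more sensitive to the state. The works [6]–[8] analyze equilibria, limit cycles and regions of attraction of autonomous filtered systems, whereas we compare pairs of forced trajectories.

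Two positive results are closest to our question. First, barrier-filtered strongly monotone flows on polyhedra can be made contracting [9]. Swing dynamics are monotone in the energy inner product, but not strongly monotone. Second, the discontinuous projection of a monotone flow onto a convex set is nonexpansive [10], and barrier filters approach this projection on bounded time intervals as their gain diverges [11]. Neither result gives a finite gain that suffices for a power network, and we know of no lower bound that applies to a whole class of safe controllers.

It is known that dissipativity arguments need not carry over to increments [12], and that varying inertia can destabilize a grid [13]. Our proofs borrow worst-case switching from the theory of planar switched systems [14], dither from [15], and the classical Lyapunov–Perron construction.

*Statement of contribution:* We study static, local, Lipschitz controllers that enforce a common safe interval and are idle near one synchronous operating point.

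1. On every network with light enough damping, every such controller with gain at most $c\sqrt{\Omega^3/\zeta_{\max}}$ has an unstable response to a periodic injection. Here $c>0$ depends on the network but not on its damping. For a fully targeted network with uniform damping ratio, the constant is asymptotically $1/\sqrt\pi$, whatever the size and topology.
2. The instability survives any additional layer of small enough amplitude that preserves continuous dependence on the initial state. That layer may be centralized, dynamic and informed by forecasts.
3. On every network, the top layer alone is incrementally stable if its slopes are at least $\zeta_{\min}+\sqrt{\Omega^3/\zeta_{\min}}$. It then amplifies state differences by at most $\sqrt2$ in the energy norm.

In the fully targeted uniform case, the two bounds differ asymptotically by a factor $\sqrt\pi$, which we do not close.

## II. Preliminaries

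*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\mathbf 1$ for the vector of ones, $\mathbf e_i$ for the $i$th unit vector, and $[A]_i$ for the $i$th row of $A$. The function $\operatorname{sat}(a;a^{\max},a^{\min})$ clips $a$ to $[a^{\min},a^{\max}]$, where the limits may be infinite.

*Linearization:* Our controllers need not be smooth, so we record two standard facts.

**Lemma 2.1** *(Linearization and averaging).*

(i) Let $x^*$ solve $\dot x=G(t,x)$ on $[0,T]$, where $G$ is piecewise continuous in $t$ and uniformly Lipschitz in $x$ near $x^*$. Suppose that, for almost every $t$, $G(t,\cdot)$ is differentiable at $x^*(t)$ with Jacobian $A(t)$. Then the time-$T$ map is differentiable at $x^*(0)$, and its derivative is the transition matrix of $\dot\xi=A(t)\xi$.

(ii) If $A_N$ and $A$ are uniformly bounded and $\int_0^t(A_N-A)\to0$ uniformly on $[0,T]$, then their transition matrices satisfy $X_N(T)\to X(T)$.

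*Proof.* (i) By Gronwall's inequality, $\xi=x-x^*$ is $O(\|\xi(0)\|)$. Dominated convergence then gives $\int_0^T\|\dot\xi-A\xi\|=o(\|\xi(0)\|)$, and variation of constants gives the claim.

(ii) Write $X_N-X=\int_0^tA_N(X_N-X)+\int_0^t(A_N-A)X$. The last term tends to zero uniformly, by integration by parts. Now apply Gronwall's inequality. ∎

## III. Problem statement

### A. Power network model

Consider a connected graph with buses $\mathcal I=\{1,\dots,n\}$, $n\ge2$, and incidence matrix $D$. As in [1], the line flows $f$ and frequency deviations $\omega$ obey

$$\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^Tf+p(t)+\alpha. \tag{1}$$

The susceptance, inertia and damping matrices $Y_b$, $M$, $E$ are diagonal and positive definite. The injection $p$ is piecewise continuous, and the control $\alpha$ is supported on $\mathcal I^u\subseteq\mathcal I$. The targeted buses form a nonempty set $\mathcal I^\omega\subseteq\mathcal I^u$ and share the safe interval $[\underline\omega,\bar\omega]$, with $\underline\omega<0<\bar\omega$. A solution $x=(f,\omega)$ is *safe* if all targeted frequencies stay in this interval.

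Let $\zeta_i=E_i/M_i$, with extreme values $\zeta_{\min}$ and $\zeta_{\max}$, and define

$$Z=\operatorname{diag}(\zeta_i),\qquad H=M^{-1/2}D^TY_bDM^{-1/2},\qquad \Omega^2=\lambda_{\max}(H).$$

The energy norm is given by $\|x\|_*^2=f^TY_b^{-1}f+\omega^TM\omega$.

The subspace $\mathcal X=\operatorname{range}(Y_bD)\times\mathbb R^n$ is invariant under all inputs. The open-loop matrix $A^\circ$ of (1) is Hurwitz on $\mathcal X$. Indeed, without inputs the energy decreases at rate $2\omega^TE\omega$, and $\omega\equiv0$ forces $D^Tf=0$, which on $\mathcal X$ means $f=0$.

### B. Controllers and robustness requirement

Let $a_i=(p_i-[D^T]_if)/M_i$ be the normalized power mismatch at bus $i$. A *local controller* consists of functions $\alpha_i(\omega_i,a_i)$ that are locally Lipschitz for $i\in\mathcal I^\omega$, globally Lipschitz for $i\in\mathcal I^u\setminus\mathcal I^\omega$, and zero otherwise. In closed loop,

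$$\dot\omega_i=F_i(\omega_i,a_i)\triangleq a_i-\zeta_i\omega_i+\alpha_i(\omega_i,a_i)/M_i .$$

**Definition 3.1** *(Admissible controller).* A local controller is *admissible with gain $k$* if there exist $\omega^\circ$ and $r,\ell>0$, with $[\omega^\circ-r,\omega^\circ+r]\subset(\underline\omega,\bar\omega)$, such that the following hold.

(i) *Frequency invariance:* $F_i(\bar\omega,a)\le0\le F_i(\underline\omega,a)$ for all $a\in\mathbb R$ and $i\in\mathcal I^\omega$.

(ii) *Idle operating point:* For every $i$, $\alpha_i(\omega,a)=0$ whenever $|\omega-\omega^\circ|\le r$ and $|a-\zeta_i\omega|\le r$.

(iii) *Gain:* For $i\in\mathcal I^\omega$, on the strip $[\omega^\circ-r,\bar\omega]\times\mathbb R$,
$$|F_i(\omega,a)-F_i(\omega',a')|\le k|\omega-\omega'|+\ell|a-a'| .$$

Condition (i) is equivalent to invariance of the safe interval under all injections. Solutions that start safe therefore exist for all time. Any controller with a common dead band satisfies (ii), and permanent droop can be counted as part of $E$. In (iii), the constant $\ell$ is arbitrary. Conditions (ii) and (iii) imply $k\ge\zeta_i$ at targeted buses.

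**Example 3.2** *(Top layer).* The top layer of [1] acts only at targeted buses. It has thresholds $\underline\omega<\underline\omega_i^{\rm thr}<0<\bar\omega_i^{\rm thr}<\bar\omega$ and parameters $\bar\gamma_i,\underline\gamma_i>0$, and it yields

$$F_i(\omega,a)=\operatorname{sat}\big(a-\zeta_i\omega;\ \bar\psi_i(\omega),\ \underline\psi_i(\omega)\big), \tag{2}$$

$$\bar\psi_i(\omega)=\frac{\bar\gamma_i(\bar\omega-\omega)}{M_i(\omega-\bar\omega_i^{\rm thr})},\qquad \underline\psi_i(\omega)=\frac{\underline\gamma_i(\underline\omega-\omega)}{M_i(\underline\omega_i^{\rm thr}-\omega)} .$$

Here $\bar\psi_i=+\infty$ for $\omega\le\bar\omega_i^{\rm thr}$ and $\underline\psi_i=-\infty$ for $\omega\ge\underline\omega_i^{\rm thr}$. We call

$$\bar k_i=\frac{\bar\gamma_i}{M_i(\bar\omega-\bar\omega_i^{\rm thr})},\qquad \underline k_i=\frac{\underline\gamma_i}{M_i(\underline\omega_i^{\rm thr}-\underline\omega)}$$

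its *slopes*. Within the safe interval, $\bar\psi_i'\le-\bar k_i$ and $\underline\psi_i'\le-\underline k_i$ wherever these functions are finite, with equality at $\bar\omega$ and $\underline\omega$ respectively. Taking $\omega^\circ$ close to $\bar\omega$ and $r$ small shows that the top layer is admissible with any gain $k>\max_{i\in\mathcal I^\omega}\max\{\bar k_i,\zeta_i\}$. •

The bottom layer of [1] enters both the plant and the top layer as an addition to $p$. We model it as follows.

**Definition 3.3** *(Auxiliary layer).* An *auxiliary layer of authority $\eta$* is any mechanism that replaces $p$ by $p+\beta$, both in (1) and in the mismatches $a_i$, and has two properties. First, for a given $p$, the closed-loop state at each time is a continuous function of the safe initial state. Second, $|\beta_i(t)|\le\eta M_i$ for all $i$, as long as all bus frequencies have remained in $[\underline\omega,\bar\omega]$.

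We call a closed loop *incrementally stable* if there is a constant $C$ such that, for every injection, any two safe solutions satisfy

$$\|x(t)-x'(t)\|_*\le C\|x(0)-x'(0)\|_*\qquad\text{for all } t\ge0. \tag{3}$$

An injection can be switched off after any given time. For local controllers, (3) is therefore unchanged if we admit only injections that eventually become constant and balanced, as [1] does. Our goal is to determine the *critical gain*

$$k^\star=\inf\{k:\text{ some controller admissible with gain }k\text{ is incrementally stable}\}.$$

## IV. Lower bound for all admissible controllers

A safe Lipschitz controller must, for some values of the mismatch, make its bus nearly insensitive to that mismatch. At those values, the difference between two trajectories loses its restoring force and coasts. An injection can trigger this just before the difference reaches a turning point, and so enlarge its swing. We first construct such motions without reference to a controller. We then show that every admissible controller can be made to follow them.

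### A. Pumping motions

**Definition 4.1** *(Pumping motion).* A *pumping motion with gain $k$* is a solution of

$$\dot y=v,\qquad \dot v=-Zv-g+u,\qquad g=Hy \tag{4}$$

on an interval $[0,T]$, together with $\tau\in(0,T)$, a nonempty set $\mathcal P\subseteq\mathcal I^\omega$ and signs $\varsigma_i\in\{\pm1\}$, such that:

(i) $(y(T),v(T))=-\rho\,(y(0),v(0))$ for some $\rho>1$;

(ii) $u$ is supported on $\mathcal P$, continuous on $[0,\tau]$, and zero on $(\tau,T]$;

(iii) for $i\in\mathcal P$, on $[0,\tau]$,

$$\varsigma_iu_i\ge0,\qquad \varsigma_iv_i\ge0,\qquad \varsigma_i(\dot v_i+kv_i)<0. \tag{5}$$

**Lemma 4.2** *(Pumping at all buses).* Let $\mathcal I^\omega=\mathcal I$ and $E=\zeta M$ with $\zeta<2\Omega$, and set

$$\Omega_d=\sqrt{\Omega^2-\zeta^2/4},\qquad k_-=\frac{\Omega}{\sqrt{e^{\pi\zeta/\Omega_d}-1}} . \tag{6}$$

If $\zeta\le k<k_-$, there is a pumping motion with gain $k$.

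*Proof.* Let $H\phi=\Omega^2\phi$ with $\phi\neq0$. Take $y=q(t)\phi$, let $\mathcal P$ be the support of $\phi$, and let $\varsigma_i$ be the sign of $\phi_i$. Fix $k'\in(k,k_-)$. On $[0,\tau]$, let

$$\ddot q=-k'\dot q,\qquad q(0)=(k'-\zeta)/\Omega^2,\qquad \dot q(0)=1 .$$

Then $u=(\Omega^2q-(k'-\zeta)\dot q)\phi$, and the scalar factor starts at zero and increases. Also, $\dot q>0$ and $\ddot q+k\dot q<0$. Hence (5) holds.

After time $\tau$, let $q$ follow the free equation $\ddot q+\zeta\dot q+\Omega^2q=0$, whose orbits are spirals that cross every ray transversally. Let $T$ be the first time at which $(q,\dot q)=-\rho\,(q(0),\dot q(0))$ for some $\rho>0$. It remains to show that $\rho>1$ for large $\tau$.

The quantity $w=q+\dot q/k'$ has a constant value $w_0>0$ on $[0,\tau]$, and $(q,\dot q)(\tau)\to(w_0,0)$ as $\tau\to\infty$. By continuity, it suffices to treat the free motion that starts at $(w_0,0)$. Along it, $w$ also solves the free equation, with initial values $w=w_0$ and $\dot w=-\Omega^2w_0/k'$. Moreover,

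$$k'\dot w=(k'-\zeta)\dot q-\Omega^2q$$

vanishes exactly on the line spanned by $(q(0),\dot q(0))$. Thus $-\rho w_0$ is the next minimum of $w$.

Continue the free motion backward to the preceding maximum $w_1$ of $w$. Since $\Omega^2w^2+\dot w^2$ is nonincreasing, $w_1^2\ge w_0^2(1+\Omega^2/k'^2)$. Consecutive extrema shrink by the factor $e^{-\pi\zeta/(2\Omega_d)}$. Therefore

$$\rho^2\ge(1+\Omega^2/k'^2)\,e^{-\pi\zeta/\Omega_d}>1 .\qquad∎$$

**Lemma 4.3** *(Pumping at one bus).* There is $c>0$, depending only on $H/\Omega^2$, such that a pumping motion with gain $k$ exists whenever

$$\zeta_{\max}\le c\,\Omega\qquad\text{and}\qquad k\le c\sqrt{\Omega^3/\zeta_{\max}} . \tag{7}$$

*Proof.* Rescale time so that $\Omega=1$. Take $\mathcal P=\{i\}$ for a targeted bus $i$, and $\varsigma_i=1$. Let $\nu^2$ be the largest eigenvalue of $H$ whose eigenspace is not orthogonal to $\mathbf e_i$. Then $\nu>0$, because $H_{ii}>0$. Let $\phi$ be the normalized projection of $\mathbf e_i$ on that eigenspace, so that $\phi_i>0$. For $\Lambda\ge1$ to be chosen, set

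$$\theta=\sqrt{\zeta_{\max}},\qquad T=\frac{\pi+\theta}{\nu},\qquad \tau=\frac{2\theta}{\nu\phi_i^2},\qquad \rho=1+\Lambda\theta^2,$$

and let $u=\mathbf e_i/\tau$ on $[0,\tau]$. We take $\theta$ small and at most $\Lambda^{-2}$. The constants in $O(\cdot)$ below depend only on $H$ and $i$, and in particular not on $\Lambda$.

Let $A_Z$ be the system matrix of (4) and $\xi=(y,v)$. The condition $\xi(T)=-\rho\xi(0)$ reads

$$(\rho I+e^{A_ZT})\,\xi(0)=-\frac1\tau\int_0^\tau e^{A_Z(T-s)}(0,\mathbf e_i)\,ds. \tag{8}$$

First replace $Z$ by $0$, so that the modes decouple. A mode of frequency $\nu'>0$ satisfies $|\rho+e^{\mathrm i\nu'T}|\ge|1+e^{\mathrm i\nu'T}|$. The right side is of order $\theta$ if $\nu'/\nu$ is an odd integer, and is bounded away from zero otherwise. The block of the zero mode has a bounded inverse. Hence

$$\|(\rho I+e^{A_0T})^{-1}\|=O(1/\theta). \tag{9}$$

The excited modes other than $\phi$ have $\nu'<\nu$, so they contribute $O(1)$ to $\xi(0)$. For the mode $\phi$, put $z=\nu\phi^Ty+\mathrm i\,\phi^Tv$. Then $\dot z=-\mathrm i\nu z+\mathrm i\phi_iu_i$, and (8) gives

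$$z(0)=\frac{\mathrm i\phi_i}{\rho e^{\mathrm i\theta}-1}\cdot\frac1\tau\int_0^\tau e^{\mathrm i\nu s}ds=\frac{\phi_i(1+O(\theta))}{\theta-\mathrm i\Lambda\theta^2+O(\theta^2)}=\phi_i\Big(\frac1\theta+\mathrm i\Lambda\Big)+O(1).$$

Consequently, at $t=0$,

$$g_i=\frac{\nu\phi_i^2}{\theta}+O(1),\qquad v_i=\phi_i^2\Lambda+O(1),\qquad \|\xi\|=O(1/\theta). \tag{10}$$

Restoring $Z$ changes the matrix and the right side of (8) by $O(\theta^2)$. By (9), the equation remains solvable and $\xi(0)$ changes by $O(1)$. On $[0,\tau]$ the state changes by a further $O(\tau/\theta+1)=O(1)$. Thus (10) holds for the damped system throughout $[0,\tau]$, and there

$$\dot v_i=\frac1\tau-g_i-\zeta_iv_i=-\frac{\nu\phi_i^2}{2\theta}+O(1).$$

Fix $\Lambda$ so large that (10) implies $0\le v_i\le2\phi_i^2\Lambda$. For $k\le\nu/(8\Lambda\theta)$ we obtain $\dot v_i+kv_i\le-\nu\phi_i^2/(4\theta)+O(1)$, which is negative for small $\theta$. This proves (5). Taking the smallest constant over all buses removes the dependence on $i$. ∎

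### B. Realization by a periodic injection

The next lemma is the step at which frequency invariance forces a loss of restoring force.

**Lemma 4.4** *(Loss of restoring force).* For an admissible controller and $i\in\mathcal I^\omega$, let $h=F_i(\omega^\circ,\cdot)$. Let $\mathcal R\subseteq\mathbb R$ be a set of full measure on which $h$ is differentiable. For every $\varepsilon>0$ there are $a_\pm\in\mathcal R$ and weights $\lambda_\pm>0$ of sum one such that $h(a_+)>0>h(a_-)$ and

$$\lambda_+h(a_+)+\lambda_-h(a_-)=0,\qquad \lambda_+h'(a_+)+\lambda_-h'(a_-)\le\varepsilon. \tag{11}$$

*Proof.* By Definition 3.1, $h$ is $\ell$-Lipschitz, equals $a-a^\circ$ near $a^\circ=\zeta_i\omega^\circ$, and satisfies $h\le k(\bar\omega-\omega^\circ)$. Let $I_+$ be the maximal open interval with left endpoint $a^\circ$ on which $h>0$. Let $I_-$ be the maximal open interval with right endpoint $a^\circ$ on which $h<0$. Once $a_\pm\in I_\pm$ are chosen, the equality in (11) determines the weights.

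If $h'>\varepsilon/2$ almost everywhere on $I_+$, then $h$ never returns to zero and is unbounded above, a contradiction. So choose $a_+\in I_+\cap\mathcal R$ with $h'(a_+)\le\varepsilon/2$.

If some $a_-\in I_-\cap\mathcal R$ has $h'(a_-)\le\varepsilon/2$, we are done. Otherwise $I_-$ is unbounded and $h(a)\to-\infty$ as $a\to-\infty$. Choose $a_-\in I_-\cap\mathcal R$ so negative that $\lambda_-=h(a_+)/(h(a_+)-h(a_-))\le\varepsilon/(2\ell)$. Then (11) holds. ∎

**Proposition 4.5** *(Hyperbolic periodic response).* Suppose a controller is admissible with gain $k$ and a pumping motion with gain $k$ exists. Then there is a periodic, piecewise continuous injection with a periodic solution $x^*$ in $\mathcal X$, all of whose frequencies lie in $(\underline\omega,\bar\omega)$. The period map on $\mathcal X$ is differentiable at $x^*(0)$. Its derivative $P$ has an eigenvalue outside the unit circle and none on it.

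*Proof.* *Step 1: a generic operating point.* For $i\in\mathcal I^\omega$, call $(\omega,a)$ *regular* if $F_i$ is differentiable there and at $(\omega',a)$ for almost every $\omega'$, and if $\omega$ is a Lebesgue point of $\nabla F_i(\cdot,a)$. By the theorems of Rademacher, Lebesgue and Fubini, almost every point is regular. Move $\omega^\circ$ by less than $r/2$ and halve $r$, which preserves admissibility. By Fubini again, we can arrange that $(\omega^\circ,a)$ is regular for almost every $a$ and every targeted bus.

*Step 2: mixing weights.* Fix $i\in\mathcal P$. We treat $\varsigma_i=1$; in the other case, replace $(u_i,v_i,g_i)$ by their negatives. On $[0,\tau]$, (4) and (5) give

$$g_i=u_i-\dot v_i-\zeta_iv_i>(k-\zeta_i)v_i\ge0 .$$

By compactness, $\dot v_i+kv_i<-\varepsilon g_i$ on $[0,\tau]$ for some $\varepsilon>0$. Apply Lemma 4.4 with this $\varepsilon$ and the set of regular values of $a$, and define

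$$(-k_i,s_i)=\lambda_+\nabla F_i(\omega^\circ,a_+)+\lambda_-\nabla F_i(\omega^\circ,a_-).$$

Then $k_i\le k$ and $s_i\le\varepsilon$, so $d_i\triangleq-k_iv_i-s_ig_i>\dot v_i$. The function $\sigma_i=u_i/(u_i+d_i-\dot v_i)$ is continuous on $[0,\tau]$, takes values in $[0,1)$, and satisfies

$$\dot v_i=(1-\sigma_i)(-\zeta_iv_i-g_i)+\sigma_i(-k_iv_i-s_ig_i). \tag{12}$$

For $t>\tau$ or $i\notin\mathcal P$, equation (12) holds with $\sigma_i=0$.

*Step 3: the injection.* Divide $[0,\tau]$ into $N$ cells of length $\Delta=\tau/N$. We prescribe the mismatch at each $i\in\mathcal P$. On the cell that begins at $t_j$, with $\omega_i(t_j)=\omega^\circ$, do the following.

- Hold $a_i=a_+$ for a time $\lambda_+\sigma_i(t_j)\Delta$.
- Hold $a_i=a_-$ until $\omega_i$ returns to $\omega^\circ$. By (11), this takes a time $\lambda_-\sigma_i(t_j)\Delta+O(\Delta^2)$.
- Hold $a_i=\zeta_i\omega^\circ$ for the rest of the cell.

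These three stages fit in the cell for large $N$, since $\max\sigma_i<1$.

Fix a smooth function $\chi$ of integral one supported in $(\tau,T)$. On $[\tau,T]$, set

$$\omega_i(t)=\omega^\circ-\chi(t)\int_0^\tau(\omega_i-\omega^\circ),\qquad a_i=\zeta_i\omega_i+\dot\omega_i .$$

The integral is $O(\Delta)$, so for large $N$ this motion lies in the interior of the idle region. For $i\notin\mathcal P$, take $\omega_i\equiv\omega^\circ$ and $a_i\equiv\zeta_i\omega^\circ$.

All frequencies now begin and end at $\omega^\circ$ and have mean $\omega^\circ$. Since $D\mathbf 1=0$, the flow $f(t)=\int_0^tY_bD\omega$ vanishes at $T$. Hence $x^*=(f,\omega)$ extends to a periodic solution for the periodic injection $p=Ma+D^Tf$.

*Step 4: the linearization.* During the holds at $a_\pm$, the frequency moves monotonically, with speed bounded above and away from zero. By regularity, $F_i$ is differentiable along $x^*$ at almost every time. Also by regularity, the time average of $\nabla F_i$ over such a hold tends to $\nabla F_i(\omega^\circ,a_\pm)$ as $N\to\infty$, uniformly over the cells. At all other times, $\nabla F_i=(-\zeta_i,1)$.

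By Lemma 2.1, the period map has a derivative $P_N$. Moreover, $P_N$ converges to the transition matrix of the linear system in which $\nabla F_i$ is replaced by

$$(1-\sigma_i)(-\zeta_i,1)+\sigma_i(-k_i,s_i).$$

By (12), that system has the solution $(Y_bDM^{-1/2}y,\ M^{-1/2}v)\in\mathcal X$. This solution is nonzero, because $g_i(0)\ne0$ for $i\in\mathcal P$. The limit matrix therefore has the eigenvalue $-\rho$. Fix $N$ so large that $P_N$ has spectral radius greater than one on $\mathcal X$.

*Step 5: hyperbolicity.* Append to each period a rest of length $s$ at the state $(0,\omega^\circ\mathbf 1)$. The derivative becomes $P(s)=e^{A^\circ s}P_N$, which tends to zero on $\mathcal X$ as $s\to\infty$. Hence the analytic function $\det(P(s)\otimes P(s)-I)$ is not identically zero, and its zeros are isolated. It vanishes whenever the real matrix $P(s)$ has an eigenvalue of modulus one. Any sufficiently small $s>0$ therefore gives the required $P=P(s)$. ∎

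### C. Closed-loop instability

**Theorem 4.6** *(Instability below the square-root gain).* Let a controller be admissible with gain $k$. Assume that either

(a) $\mathcal I^\omega=\mathcal I$, $E=\zeta M$, $\zeta<2\Omega$ and $k<k_-$, with $k_-$ given by (6); or

(b) condition (7) holds.

Then there are a periodic injection and $\eta>0$ such that, with any auxiliary layer of authority $\eta$, the closed loop has a safe solution that is unstable in the sense of Lyapunov. This includes the case of no auxiliary layer. In particular, (3) fails for every $C$.

*Proof.* Lemma 4.2 or Lemma 4.3 supplies a pumping motion. Take $p$, $x^*$ and $P$ from Proposition 4.5, and let $T$ now denote their period. Let $\Pi_s$ and $\Pi_u$ be the stable and unstable spectral projections of $P$, and put

$$K=\sum_{j\ge0}\|P^j\Pi_s\|+\sum_{j\ge1}\|P^{-j}\Pi_u\|<\infty .$$

For a solution $x$ in $\mathcal X$ with the auxiliary layer present, write $\xi_j=x(jT)-x^*(0)$ and $R_j=\xi_{j+1}-P\xi_j$. The frequencies of $x^*$ lie in the interior of the safe interval, so the bound on $\beta$ applies while $x$ remains near $x^*$. Choose first $\delta>0$, using differentiability of the period map, and then $\eta>0$, using Gronwall's inequality, so that

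$$\|\xi_0\|,\dots,\|\xi_j\|\le\delta\quad\Longrightarrow\quad\|R_j\|\le\frac{\delta}{2K}, \tag{13}$$

and so that the premise also keeps all frequencies in the safe interval up to time $(j+1)T$. These choices do not depend on the auxiliary layer.

Let $\mathcal B$ be the closed ball of radius $\delta$ in $\operatorname{range}\Pi_u\neq\{0\}$. Let $\tilde R_j$ be the radial projection of $R_j$ onto the ball of radius $\delta/(2K)$. The map

$$\Gamma(\xi_0)=-\sum_{l\ge0}P^{-l-1}\Pi_u\tilde R_l$$

is continuous and sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point.

Suppose $\xi_0$ is a fixed point and $\|\xi_l\|\le\delta$ for all $l<j$. Then $\tilde R_l=R_l$ for $l<j$ by (13), and hence

$$\xi_j=\sum_{l<j}P^{j-l-1}\Pi_s\tilde R_l-\sum_{l\ge j}P^{j-l-1}\Pi_u\tilde R_l .$$

This gives $\|\xi_j\|\le\delta/2$, and by induction the bound holds for all $j$.

Conversely, suppose $\xi_0\in\mathcal B$ and $\sup_j\|\xi_j\|\le\delta$. Then $\tilde R_l=R_l$ for all $l$, and

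$$\xi_0+\sum_{l<j}P^{-l-1}\Pi_uR_l=P^{-j}\Pi_u\xi_j\to0 .$$

So $\xi_0$ is a fixed point.

Thus the fixed points satisfy $\sup_j\|\xi_j\|\le\delta/2$, and all other points of $\mathcal B$ satisfy $\sup_j\|\xi_j\|>\delta$. The fixed points form a nonempty, closed, proper subset of the connected set $\mathcal B$. One of them is therefore a limit of points that are not fixed. The corresponding solutions start arbitrarily close to its solution and later differ from it by more than $\delta/2$. ∎

**Remark 4.7** *(The complete double-layered controller).* The bottom layer of [1] obeys

$$\dot\beta_i=-\beta_i/T_i-\omega_i+\hat u_i,\qquad |\hat u_i|\le\epsilon_i|\beta_i|,\qquad \epsilon_iT_i<1,$$

whatever its MPC component computes. Suppose it starts at $\beta=0$ and its sampling times do not accumulate. The centralized and regional MPC laws are continuous [1, Lemma 4.2], so the bottom layer is an auxiliary layer of authority

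$$\max_{i\in\mathcal I^u}\frac{T_i\max\{\bar\omega,-\underline\omega\}}{M_i(1-\epsilon_iT_i)} .$$

Multiplying $M,E,Y_b,\bar\gamma_i,\underline\gamma_i$ and $p$ by a common factor leaves the threshold $\eta$ unchanged and divides this authority by the factor. Hence, if the top layer meets (a) or (b), the complete controller has an unstable solution for sufficiently large machines. We make no claim about stronger bottom layers. The convergence theorem of [1] is unaffected, since it concerns the time after the disturbance ends. •

**Remark 4.8** *(Size of the injection).* The injection is a worst-case signal and may switch quickly, but its variation can be small. For the top layer, Lemma 4.4 holds with

$$a_+=\zeta_i\omega^\circ+2\bar\psi_i(\omega^\circ),\qquad a_-=\zeta_i\omega^\circ-\bar\psi_i(\omega^\circ)/\varepsilon,$$

and $\varepsilon$ depends only on the pumping motion. Taking $\omega^\circ$ near $\bar\omega$ and $N$ large makes $p$ uniformly as close as desired to the constant imbalance $\bar\omega E\mathbf 1$. The guaranteed separation and the threshold $\eta$ then shrink as well. •

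## V. Matching upper bound through the top layer

The energy of a difference of trajectories can increase while the top layer is active. We compensate with a nonquadratic term that measures the energy still obtainable by coasting.

**Theorem 5.1** *(Incremental stability above the square-root gain).* On any network, let the top layer (2) act alone, with all slopes at least

$$k_+=\zeta_{\min}+\sqrt{\Omega^3/\zeta_{\min}} .$$

Then safe solutions $x,x'$ with injections $p,p'$ satisfy

$$\|x(t)-x'(t)\|_*\le\sqrt2\Big(\|x(0)-x'(0)\|_*+\int_0^t\|M^{-1/2}(p-p')\|\,ds\Big). \tag{14}$$

If $p=p'$, then also $\omega(t)-\omega'(t)\to0$.

*Proof.* Write $\zeta=\zeta_{\min}$, $\kappa=\sqrt{\Omega^3/\zeta}$ and $k=\zeta+\kappa$, and let

$$v=M^{1/2}(\omega-\omega'),\qquad g=M^{-1/2}D^T(f-f'),\qquad e=M^{-1/2}(p-p').$$

Then $\dot g=Hv$, so $\|\dot g\|\le\Omega^2\|v\|$. Also, $\|g\|\le\Omega\|Y_b^{-1/2}(f-f')\|$.

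Along the segment from $(\omega_i',a_i')$ to $(\omega_i,a_i)$, the function $F_i$ is continuous and coincides piecewise with $a-\zeta_i\omega$, $\bar\psi_i$ or $\underline\psi_i$. Integrating its derivative along the segment gives

$$\dot v_i=-(1-\sigma_i)(g_i+\zeta_iv_i-e_i)-\sigma_ik_iv_i \tag{15}$$

for some $\sigma_i(t)\in[0,1]$ and $k_i(t)\ge k$. At untargeted buses, $\sigma_i=0$.

Let $\mu=\Omega/(2k\kappa)$. For scalar arguments, define $S(g,v)=0$ if $gv\le0$, and

$$S(g,v)=\frac1k\int_0^{|v|}\max\{|g|-\kappa s,0\}\,ds+\mu gv\qquad\text{if }gv>0 .$$

This function is locally Lipschitz and satisfies $0\le S\le(1/k+\mu)|gv|$. Set

$$W=\tfrac12\|x-x'\|_*^2+\sum_iS(g_i,v_i).$$

Both $k/\Omega$ and $k\kappa/\Omega^2$ have the form $q+q^{-1/2}$ with $q>0$, so both exceed $3/2$. Hence $(1/k+\mu)\Omega\le1$, and

$$\tfrac12\|x-x'\|_*^2\le W\le\|x-x'\|_*^2 . \tag{16}$$

Almost everywhere, $\dot W=\sum_iQ_i$, where $Q_i=v_i\dot v_i+g_iv_i+\frac{d}{dt}S(g_i,v_i)$. We first take $e=0$ and prove

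$$Q_i\le-\zeta v_i^2+\frac{\dot g_i^2}{2\Omega k\kappa}+\mu|v_i\dot g_i| . \tag{17}$$

On the set of times where $g_iv_i\le0$, the function $S(g_i,v_i)$ vanishes, and so does its derivative almost everywhere. There, (15) gives $Q_i\le\sigma_ig_iv_i-\zeta v_i^2\le-\zeta v_i^2$.

Where $g_iv_i>0$, we may assume by symmetry that $g_i,v_i>0$. Put $z=\min\{g_i,\kappa v_i\}$. Then (15) gives $\dot v_i\le-\zeta v_i-z$, and

$$\partial_vS=\frac{g_i-z}{k}+\mu g_i,\qquad \partial_gS=\frac{z}{k\kappa}+\mu v_i .$$

Since $(g_i-z)(\kappa v_i-z)=0$,

$$\Big(v_i+\frac{g_i-z}{k}\Big)\dot v_i+g_iv_i\le-\zeta v_i^2+\frac{(g_i-z)(\kappa v_i-z)}{k}=-\zeta v_i^2 .$$

Together with $\mu g_i\dot v_i\le-\mu z^2$, this yields

$$Q_i\le-\zeta v_i^2-\mu z^2+\frac{z|\dot g_i|}{k\kappa}+\mu|v_i\dot g_i| .$$

Maximizing over $z$ proves (17). Summing (17) and using $\|\dot g\|\le\Omega^2\|v\|$, we get

$$\dot W\le-\Big(\zeta-\frac{\Omega^3}{k\kappa}\Big)\|v\|^2=-\frac{\zeta^2}{k}\|v\|^2 .$$

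For general $e$, equation (15) adds to this bound at most

$$\big(\|v\|+(1/k+\mu)\|g\|\big)\|e\|\le\sqrt2\,\|x-x'\|_*\|e\|\le2\sqrt W\,\|e\| .$$

Therefore $\sqrt{W(t)}\le\sqrt{W(0)}+\int_0^t\|e\|$, and (16) gives (14).

If $e=0$, then $\|v\|^2$ is integrable. By (15), its derivative is at most $2\|g\|\|v\|$, which is bounded. A nonnegative integrable function whose derivative is bounded above tends to zero, so $v\to0$. ∎

**Corollary 5.2** *(Square-root law).*

(i) On every network and for every nonempty targeted set, if $\zeta_{\max}\le c\,\Omega$, then

$$c\sqrt{\Omega^3/\zeta_{\max}}\le k^\star\le\max\{k_+,\zeta_{\max}\}.$$

Hence $k^\star=\Theta(\zeta_{\max}^{-1/2})$ as the damping of a fixed network tends to zero with $\zeta_{\max}/\zeta_{\min}$ bounded.

(ii) If $\mathcal I^\omega=\mathcal I$ and $E=\zeta M$ with $\zeta<2\Omega$, then $k_-\le k^\star\le k_+$. As $\zeta/\Omega\to0$, uniformly over such networks,

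$$\frac{1-o(1)}{\sqrt\pi}\le\frac{k^\star}{\sqrt{\Omega^3/\zeta}}\le1+o(1).$$

(iii) Every fixed admissible controller fails to be incrementally stable once all line susceptances are multiplied by a large enough factor.

*Proof.* The lower bounds follow from Theorem 4.6. The upper bounds follow from Theorem 5.1 and Example 3.2. For (iii), scaling $Y_b$ increases $\Omega$ without changing $H/\Omega^2$, the ratios $\zeta_i$ or the gain, so (7) eventually holds. ∎

**Remark 5.3** *(Quadratic certificates miss the law).* Suppose that $V=q^2+2bq\dot q+d\dot q^2$ is nonincreasing along both modal equations of Lemma 4.2, the coasting one taken with rate $k$. The equation $\ddot q=-k\dot q$ forces $b=1/k$. Along the free equation, the quadratic form $\dot V/2$ has discriminant

$$(1+b\zeta-d\Omega^2)^2+4b(b\Omega^2-\zeta),$$

which must be nonpositive. Thus a common quadratic certificate requires $k\ge\Omega^2/\zeta$, even for a single mode. •

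**Example 5.4** *(A one-hertz mode).* Consider a fully targeted network with $\Omega=2\pi\ \mathrm{rad/s}$ and uniform $\zeta=0.06\,\Omega$, so that its fastest mode has 3% damping. Corollary 5.2 gives $13.7\ \mathrm s^{-1}<k^\star<26.1\ \mathrm s^{-1}$, whatever the number of buses. The quadratic certificate of Remark 5.3 would require more than $104\ \mathrm s^{-1}$. •

**Remark 5.5** *(Coordination can evade the bound).* Locality cannot be dropped from Theorem 4.6(b). Let $E=\zeta M$, $\mathcal I^\omega=\{1\}$ and $\mathcal I^u=\mathcal I$. Run the top layer at bus 1 and broadcast its output, setting $\alpha_j=M_j\alpha_1/M_1$. Since $D\mathbf 1=0$, the pair $(f,D\omega)$ evolves as in open loop. By the argument for (15), the difference in $\omega_1$ obeys a scalar equation with decay rate at least $\min\{\zeta,\bar k_1,\underline k_1\}$, driven by the difference in $f$. Hence (3) holds for all positive slopes. •

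## VI. Conclusions

For static local controllers with an idle operating point, frequency invariance and robustness under persistent disturbances together require a gain of order $\sqrt{\Omega^3/\zeta}$ in lightly damped linearized networks. The top layer of [1] attains this order, so no redesign within the class can save more than a constant factor. A weak auxiliary layer cannot substitute for that gain, although fast coordination sometimes can. Open questions include the exact constant, the effect of strong dynamic layers and of regional coordination with several targeted buses, and the extension to nonlinear power flows.
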